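# Maximal copula distance multivariance – the Euclidean distance is a threshold for the extremality of monotone dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copula version of distance multivariance has a maximum over all dependence structures of $n$ univariate random variables. We ask whether it is attained by monotone dependence. For even $n$ it is. For odd $n$ the answer depends on the underlying distance, and the standard choice is exactly critical: for $|x|^\alpha$, monotone dependence is maximal for all large $n$ if and only if $\alpha<1$.

For the Euclidean distance monotone dependence is not maximal for any odd $n$, and the relative excess of the squared maximum is $3^{-n}\exp(\Theta(\sqrt{n\log n}))$. Among the distances given by Bernstein functions this is, up to scaling, the only failure which persists for large $n$. Moreover, there are distances for which the copula multicorrelation takes, for every $n$, values in $[0,1]$ and equals $1$ exactly for monotone dependence.

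*2010 MSC:* Primary 62H20, Secondary 62H05, 60E15

## 1 Introduction

A dependence measure is easiest to read if both ends of its scale have a meaning. Distance multivariance [6, 4] is a measure for $n$ random variables, built from a distance function $\psi$. Böttcher [3] combined it with the distributional transform to obtain a copula version $M_{cop}$, and he proposed the interpretation of its values as a topic for further research. Since the transform fixes the marginals, $M_{cop}$ has a maximum. We ask: *is this maximum attained when the variables are monotone functions of each other?*

Two normalizations of multivariance are in use. The first divides by the bound from Hölder's inequality [6, Proposition 4.13]. It has values in $[0,1]$, but for odd $n$ identical variables do not get the value $1$. The second divides by the value for identical variables [4, Section 2]. For odd $n$ it is in general not bounded by $1$, and the range listed for its total copula version is $[0,\infty)$, see [5, Table 1 and Section 4.2]. Thus the question is whether the second normalization can have both properties.

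The closest result known to us concerns the degenerate limit $\psi(x)=x^2$, where $M_{cop}$ reduces to a centred product moment. Its maximum was found in [2], and for $n=3$ it is attained by the so-called cross product copula. Product moments under pairwise independence are studied in [8], and distances from independence under $(n-1)$-independence in [10]. For the Wasserstein distance from independence, monotone couplings are extremal among bivariate copulas [1] and for Gaussian marginals [13]. These results do not cover any $\psi$ which characterizes independence. For such $\psi$ one has to maximize a quadratic functional of infinite rank, and we know of no earlier upper bound other than Hölder's.

In Section 2 we treat even $n$ and derive two criteria for odd $n$. They are applied to the Euclidean distance (Section 3) and to concave and convex distances (Section 4). Section 5 contains examples and Section 6 a summary with the remaining questions. The longer proofs are in Section 7.

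## 2 Monotone dependence and copula distance multivariance

### 2.1 The setting

Let $X_1,\ldots,X_n$ be univariate random variables, $n\ge2$. Let $U_1,\ldots,U_n$ be uniform on $[0,1]$, independent of each other and of $(X_1,\ldots,X_n)$. The distributional transforms
$$V_i=T_{X_i}(X_i,U_i),\qquad T_X(x,u)=\mathbb P(X<x)+u\,\mathbb P(X=x),$$
are uniformly distributed, and every vector $V$ with uniform components arises in this way.

We use for all variables the same function $\psi(x)=\int(1-\cos xt)\,\rho(dt)$, where $\rho$ is symmetric, has full support and integrates $1\wedge t^2$. Throughout, $\psi$ is strictly increasing on $[0,1]$. For $x,y\in[0,1]$ set
$$m(x)=\int_0^1\psi(x-y)\,dy,\qquad \bar m=\int_0^1m,\qquad \Psi(x,y)=-\psi(x-y)+m(x)+m(y)-\bar m .$$
By [3, Section 3] and [4, Section 2],
$$M_{cop}^2(X_1,\ldots,X_n)=Q_n(V):=\mathbb E\prod_{i=1}^n\Psi(V_i,V_i'),$$
where primed random variables are independent copies.

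If $\varphi$ is the characteristic function of the uniform distribution, then
$$\Psi(x,y)=\int(e^{itx}-\varphi(t))\overline{(e^{ity}-\varphi(t))}\,\rho(dt).$$
So $\Psi$ is positive definite. Its rows have integral zero, and $\Psi(1-x,1-y)=\Psi(x,y)$. Write $P(x)=\Psi(x,x)$. Since $m'(x)=\psi(x)-\psi(1-x)$, the function $P$ is strictly increasing in $|x-\frac12|$. The full support of $\rho$ gives $P>0$, and also $|\Psi(x,1-x)|<P(x)$ for $x\ne\frac12$.

We call $V$ *monotone* if for each $i$ either $V_i=V_1$ a.s. or $V_i=1-V_1$ a.s. The value of $Q_n$ for monotone $V$ and its maximal value are
$$\mu_n=\int_0^1\!\!\int_0^1\Psi(x,y)^n\,dx\,dy,\qquad \mu_n^*=\max_VQ_n(V).$$
The maximum exists by weak compactness. We say that $\psi$ is *$n$-calibrated* if $Q_n(V)<\mu_n$ for every $V$ which is not monotone. In this case the copula multicorrelation $(Q_n/\mu_n)^{1/2}$ has values in $[0,1]$, and the value $1$ characterizes monotone dependence.

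### 2.2 The distortion of a pair

A *pair* is a vector $(V_1,V_2)$ with uniform components. A *kernel* is a continuous symmetric function $k$ on $[0,1]^2$ with $k(1-x,1-y)=k(x,y)$. With $\|\cdot\|$ denoting the $L^2$-norm, define
$$\Delta(k)=\|k(V_1,V_1')-k(V_2,V_2')\| .$$
This is the distortion used for Gromov–Wasserstein distances [11]. It is a seminorm in $k$, and it does not change if $V_2$ is replaced by $1-V_2$. If $\phi$ is $C$-Lipschitz, then $\Delta(\phi\circ k)\le C\Delta(k)$. For $\bar k(x)=\int_0^1k(x,y)\,dy$ Jensen's inequality gives, as for the eccentricity bounds of [11],
$$\|\bar k(V_1)-\bar k(V_2)\|\le\Delta(k).\tag{2.1}$$

**Theorem 2.1 (Pairs without distortion).** *Let $0\le r<\frac12$ and $J=\{x\in[0,1]:|x-\frac12|>r\}$. Suppose that for every $x\in J$ we have $k(x,1-x)\neq k(x,x)$, and that $k(y,y)=k(x,x)$ holds only for $y\in\{x,1-x\}$. If $\Delta(k)=0$ then, possibly after replacing $V_2$ by $1-V_2$, we have $V_1=V_2$ a.s. on $\{V_1\in J\}\cup\{V_2\in J\}$.*

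*Proof.* By continuity, $k(x_1,y_1)=k(x_2,y_2)$ for all points $(x_1,x_2)$, $(y_1,y_2)$ of the support $S$ of the pair. Hence the sets $\{x\in J:(x,x)\in S\}$ and $\{x\in J:(x,1-x)\in S\}$ cover $J$ and are disjoint. They are relatively closed, so each of the two components of $J$ lies in one of them.

Both components lie in the same set, since otherwise $V_2$ would fall into a single component whenever $V_1\in J$. Thus we may assume $V_1=V_2$ on $\{V_1\in J\}$. This event has the same probability as $\{V_2\in J\}$, so the two events coincide a.s. ∎

**Corollary 2.2 (Even $n$).** *For even $n$ every $\psi$ is $n$-calibrated.*

*Proof.* We have $\prod_i z_i\le\frac1n\sum_iz_i^n$, and equality requires that all $|z_i|$ are equal. Use this for $z_i=\Psi(V_i,V_i')$, and apply Theorem 2.1 with $k=|\Psi|$ and $r=0$. ∎

The inequality in this corollary is the bound of [6]. From now on $n\ge3$ is odd.

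### 2.3 Two criteria for odd $n$

The first criterion reduces the problem to pairs. It compares the distortion of the negative part of $\Psi$ with that of the positive part, level by level. Put
$$\Delta_\theta^+=\Delta\big((\Psi-\theta)_+\big),\qquad \Delta_t^-=\Delta\big((-\Psi-t)_+\big).$$

**Theorem 2.3 (Upper bound).** *Let $0\le t_0<\dots<t_L$ with $t_L\ge\max\Psi_-$. Suppose there are $\theta_l,C_l>0$ such that $\Delta^-_{t_{l-1}}\le C_l\Delta^+_{\theta_l}$ for all pairs and $l=1,\ldots,L$. Suppose also that*
$$\eta_n:=\sum_{l=1}^LC_l\,(t_l/\theta_l)^{n/2-1}\quad\text{satisfies}\quad 12n\eta_n^2<1 .$$
*Then $\mu_n^*-\mu_n\le3n\,t_0^n$. If $t_0=0$, then $\psi$ is $n$-calibrated.*

*Proof.* Kober's inequalities [9] state that for $a_1,\ldots,a_n\ge0$
$$\frac1{n(n-1)}\sum_{i<j}(a_i-a_j)^2\le\frac1n\sum_ia_i^2-\prod_ia_i^{2/n}\le\frac1n\sum_{i<j}(a_i-a_j)^2 .$$
For real $z_i$ let $u_i=(z_i)_+^{n/2}$ and $v_i=(z_i)_-^{n/2}$. We claim
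$$\frac1n\sum_iz_i^n-\prod_iz_i\ge\frac1{2n^2}\sum_{i<j}\big[(u_i-u_j)^2-6n(v_i-v_j)^2\big].\tag{2.2}$$
If all $z_i$ are negative, this follows from Kober's upper bound. Otherwise some $v_j$ is zero, so $\sum_iv_i^2\le\sum_{i<j}(v_i-v_j)^2$. By Kober's lower bound for $a_i=u_i+v_i$, the left side of (2.2) is at least
$$\frac1{n^2}\sum_{i<j}(a_i-a_j)^2-\frac2n\sum_iv_i^2 .$$
Now (2.2) follows from $(a_i-a_j)^2\ge\frac12(u_i-u_j)^2-(v_i-v_j)^2$.

For every pair, $\Delta(\Psi_+^{n/2})\ge\frac n2\theta^{n/2-1}\Delta_\theta^+$. Moreover,
$$\Psi_-^{n/2}=(\Psi_-\wedge t_0)^{n/2}+\sum_{l=1}^L\big[(\Psi_-\wedge t_l)^{n/2}-(\Psi_-\wedge t_{l-1})^{n/2}\big],$$
and the $l$-th summand is an $\frac n2t_l^{n/2-1}$-Lipschitz function of $(-\Psi-t_{l-1})_+$. Therefore
$$\Delta(\Psi_-^{n/2})\le t_0^{n/2}+\eta_n\Delta(\Psi_+^{n/2}).$$
Take expectations in (2.2) with $z_i=\Psi(V_i,V_i')$, and let $\Delta_{ij}$ refer to the pair $(V_i,V_j)$. This gives
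$$\mu_n-Q_n(V)\ge\frac{1-12n\eta_n^2}{2n^2}\sum_{i<j}\Delta_{ij}(\Psi_+^{n/2})^2-3n\,t_0^n .$$
The last assertion follows from Theorem 2.1 with $k=\Psi_+^{n/2}$ and $r=0$. ∎

The second criterion comes from reflecting one variable on a part of its range. For $x,y\in[0,\frac12]$ set $p_x(y)=\Psi(x,y)$ and $q_x(y)=-\Psi(x,1-y)$. Define the continuous function
$$\gamma_n(x)=\int_0^{1/2}(p_x+q_x)\big(q_x^{n-1}-p_x^{n-1}\big)\,dy .$$

**Theorem 2.4 (Lower bound).** *We have $\mu_n^*-\mu_n\ge4\int_0^{1/2}\gamma_n(x)_+\,dx$.*

*Proof.* Let $A$ be the union of $\{\gamma_n>0\}$ and its reflection about $\frac12$, and let $W$ be uniform. Put $V_2=\dots=V_n=W$. Put $V_1=1-W$ if $W\in A$, and $V_1=W$ otherwise. Then $V_1$ is uniform. Since $\prod_i\Psi(x_i,y_i)$ is positive definite,
$$Q_n(V)\ge2\,\mathbb E\prod_i\Psi(V_i,W')-\mu_n=\mu_n+2\int_A\int_0^1\big(\Psi(1-x,y)-\Psi(x,y)\big)\Psi(x,y)^{n-1}dy\,dx .$$
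The inner integral is invariant under $x\mapsto1-x$. For $x\le\frac12$ it equals $\gamma_n(x)$, as one sees by adding the contributions of $y$ and $1-y$. ∎

## 3 The Euclidean distance

For $\psi(x)=|x|$ one computes
$$\Psi(x,y)=(x\wedge y)^2+(1-x\vee y)^2-\tfrac13=2\int_0^1(\mathbb 1_{\{x\le u\}}-u)(\mathbb 1_{\{y\le u\}}-u)\,du.\tag{3.1}$$
Thus $2^{-n}Q_n$ is also the Cramér–von Mises functional of the highest order term in the decomposition of Deheuvels [7].

For $x\le\frac12$ the row $\Psi(x,\cdot)$ has maximum $P(x)=\frac23-2x+2x^2$ and minimum $-N(x)$, where $N(x)=\frac13-x^2$. The central identity is
$$P(x)-N(x)=3\big(x-\tfrac13\big)^2.\tag{3.2}$$
So the positive peak dominates in every row except at $x=\frac13$ and its reflection. There both extremes have modulus $\frac29$. The minimum is flat and the maximum is a corner, so the minimum carries more weight in high powers. The ratio of $\frac29$ to $\max\Psi=\frac23$ is the rate in the next theorem.

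**Theorem 3.1 (The Euclidean distance).** *Let $\psi(x)=|x|$.*

1. *For every odd $n\ge3$ we have $\mu_n^*>\mu_n$.*
2. *For all sufficiently large odd $n$,*
$$3^{-n}e^{\frac12\sqrt{n\log n}}\le\frac{\mu_n^*}{\mu_n}-1\le3^{-n}e^{5\sqrt{n\log n}} .$$

*Proof of 1.* By Theorem 2.4 it suffices to show $\gamma_n(\frac13)>0$. For $x=\frac13$ we drop the index, so that
$$q(y)=\tfrac29-y^2,\qquad p(y)=\begin{cases}y^2+\frac19,&y\le\frac13,\\(1-y)^2-\frac29,&y\ge\frac13.\end{cases}$$
On $[0,\frac13]$ we have $p+q=\frac13$. On $(\frac13,\frac12)$ we have $0<p+q<\frac13$ and $|q|<p$. Hence
$$3\gamma_n(\tfrac13)>\int_0^{1/2}(q^{n-1}-p^{n-1})\,dy=(n-1)\int_{\mathbb R}t^{n-2}D(t)\,dt,$$
where $D(t)$ is the length of $\{q>t\}$ minus the length of $\{p>t\}$. Since the row has integral zero, $\int D=0$.

Clearly $D\le0$ for $t<\frac1{36}=\min p$, and $D=0$ for $t\ge\frac29$. In between,
$$D(t)=\sqrt{\tfrac29-t}+\sqrt{\tfrac29+t}+\sqrt{(t-\tfrac19)_+}-1 .$$
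For $t\le\frac19$ this is at most $2\sqrt{2/9}-1<0$. On $[\frac19,\frac29]$ it is concave, and it vanishes at $\frac29$. So there is a $t_*$ with $D\le0$ to its left and $D\ge0$ to its right. As $t^{n-2}$ is increasing, $\int t^{n-2}D\ge t_*^{n-2}\int D=0$. ∎

The second statement is proved in Section 7.1.

**Remark 3.2 (Comparison with Hölder's bound).** For independent uniform $x,y$ the point $(x\wedge y,1-x\vee y)$ is uniform on the standard triangle. Polar coordinates in (3.1) show that Hölder's bound is
$$\mu_n^*\le\iint|\Psi|^n=\mu_n+\frac{\pi}{(n+1)3^{n+1}}.\tag{3.3}$$
This allows a relative excess of $2^{-n+o(n)}$, whereas the true rate is $3^{-n+o(n)}$.

## 4 Concave and convex distances

The tie in (3.2) is broken by bending the distance in either direction. For the concave direction we use Bernstein functions [12],
$$f(r)=br+\int_{(0,\infty)}(1-e^{-\lambda r})\,\nu(d\lambda),\qquad b\ge0,\quad\int(1\wedge\lambda)\,\nu(d\lambda)<\infty .$$
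For $f\ne0$ the function $\psi(x)=f(|x|)$ fits our setting, because $1-e^{-\lambda|x|}$ corresponds to a Cauchy distribution $\rho$. Examples are $|x|^\alpha$ and $1-e^{-\lambda|x|^\alpha}$ with $0<\alpha\le1$, and $\log(1+|x|)$.

**Theorem 4.1 (Bernstein distances).** *Let $\psi(x)=f(|x|)$, where $f$ is a Bernstein function which is not linear. Then $\psi$ is $n$-calibrated for all sufficiently large $n$.*

**Theorem 4.2 (Convex powers).** *Let $\psi(x)=|x|^\alpha$ with $1<\alpha<2$. Then $\mu_n^*>\mu_n$ for all sufficiently large odd $n$.*

The proofs are in Sections 7.2 and 7.3. Together with Theorem 3.1 they give the threshold.

**Corollary 4.3 (The threshold).** *Let $\psi(x)=|x|^\alpha$ with $0<\alpha<2$. Monotone dependence maximizes $M_{cop}$ for all sufficiently large $n$ if and only if $\alpha<1$. In this case there are no other maximizers for large $n$.*

For suitable distances the restriction to large $n$ can be removed, see Section 7.4 for the proof.

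**Theorem 4.4 (Calibration for every $n$).** *There is a $\lambda_0$ such that $\psi(x)=1-e^{-\lambda|x|}$ is $n$-calibrated for all $\lambda\ge\lambda_0$ and all $n\ge2$.*

**Remark 4.5 (Total multivariance).** The simulations in [3] use normalized total multivariance. Its square is an increasing affine function of $\mathbb E\prod_i(1+\Psi(V_i,V_i')/\bar m)$. If $\psi$ is subadditive, then $m(x)+m(y)\ge\psi(x-y)$, so all factors are nonnegative. The argument of Corollary 2.2 then applies for every $n$. Thus for the Euclidean distance the parity effect concerns the individual multivariances, but not this weighted sum of them.

## 5 Examples with three variables

Let $\psi(x)=|x|$ and $n=3$. For a uniform point of the standard triangle, the squared norm has the first three moments $\frac13,\frac7{45},\frac3{35}$. Hence (3.1) gives $\mu_3=\frac4{945}$. It also gives, for signs $\sigma,\sigma'$ and $a,b\in[0,1]$,
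$$4\Psi\Big(\frac{1+\sigma a}2,\frac{1+\sigma'b}2\Big)=\Psi(a,b)+2\sigma\sigma'(a\wedge b).$$

Let $\sigma_1,\sigma_2$ be independent fair signs and $\sigma_3=\sigma_1\sigma_2$. Let $W$ be independent of the signs, with uniform components, and put $V_i=(1+\sigma_iW_i)/2$. Expanding the product yields
$$64\,Q_3(V)=Q_3(W)+8\,\mathbb E\prod_{i=1}^3(W_i\wedge W_i').$$
For independent $W_i$ the vector $V$ has the law of the transformed Bernstein coins of [3, Section 5], and the right side is $\frac8{27}$. For $W_1=W_2=W_3$ it has the cross product copula of [2], and the right side is $\frac4{945}+\frac45$.

| Dependence | $M_{cop}^2$ | $M_{cop}^2/\mu_3$ |
|---|---|---|
| monotone | $4/945$ | $1$ |
| Bernstein's coins | $1/216$ | $35/32$ |
| cross product copula | $19/1512$ | $95/32$ |
| upper bound (3.3) | $4/945+\pi/324$ | $1+35\pi/48$ |

So three pairwise independent coins, even after the randomization, score higher than three identical continuous variables. The maximal copula multicorrelation of three variables lies between $1.72$ and $1.82$.

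## 6 Summary and outlook

Whether monotone dependence maximizes $M_{cop}$ depends on the parity of $n$ and on the distance, and the Euclidean distance is the borderline case. With a suitable bounded distance a single normalization has the range $[0,1]$ and a meaningful value $1$ for every $n$.

The following points are not settled here.

- For the Euclidean distance and odd $n$ we have not identified the maximizers, nor the best constant in front of $\sqrt{n\log n}$.
- The proof of Theorem 4.1 uses compactness and gives no explicit bound on $n$. The smallest possible $\lambda_0$ in Theorem 4.4 is also unknown.
- We expect Theorem 4.2 to hold for every odd $n\geq 3$, but we have proved it only for large $n$.

## 7 Technical details

### 7.1 Proof of Theorem 3.1, statement 2 (The Euclidean distance)

Here $c,C$ denote positive absolute constants, and $n$ is large. We have $-\frac13\le\Psi\le\frac23$, and $\Psi\ge\frac23-\frac2n$ on $[0,\frac1n]^2$. Therefore
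$$cn^{-2}(2/3)^n\le\mu_n\le(2/3)^n.\tag{7.1}$$

**The lower bound.** Let $d_0=0.19\sqrt{(\log n)/n}$, and let $x=\frac13-d$ with $d_0\le d\le d_0+\frac1n$. For $y\le\frac12$, (3.1) gives
$$p_x+q_x=1-2(x\vee y),\qquad q_x(y)=N(x)-y^2,\qquad0\le p_x(y)\le P(x)-\tfrac14|x-y| .$$
Restricting the positive term of $\gamma_n$ to $y\le n^{-1/2}$, we get
$$\gamma_n(x)\ge cn^{-1/2}N(x)^n-Cn^{-1}P(x)^n .$$
By (3.2) and $N(x)\ge\frac29$, we have $(P(x)/N(x))^n\le\exp(\frac{27}2nd^2)\le Cn^{0.49}$. So the first term dominates. Since $N(x)=\frac29(1+3d-\frac92d^2)$, Theorem 2.4 yields
$$\mu_n^*-\mu_n\ge(2/9)^n\,n^{-C}\exp\big(0.57\sqrt{n\log n}\big).$$
With (7.1) this is the lower bound.

**A comparison of levels.** Let $\frac15\le r\le\frac13$ and $\varepsilon>0$, and suppose $\theta:=P(r)-\varepsilon\ge\frac29$. We show that for every pair
$$\Delta^-_{N(r)}\le C\varepsilon^{-2}\Delta_\theta^+.\tag{7.2}$$
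Note that $\varepsilon<\frac12$. As the left side is at most $1$, we may assume that $\varepsilon^{-2}\Delta_\theta^+$ is below any given absolute constant.

Put $w(x)=x\wedge(1-x)$, $g=(r^2-w^2)_+$, $\sigma(x)=\operatorname{sgn}(x-\frac12)$ and $G=\sigma g$. If $x,y$ lie in the same half of $[0,1]$, then $\Psi(x,y)\ge-\frac1{12}$. If they lie in different halves, then $\Psi(x,y)=w(x)^2+w(y)^2-\frac13\le\frac16$. It follows that
$$(-\Psi(x,y)-N(r))_+=(|G(x)-G(y)|-r^2)_+ .$$
With $Z=\sigma(V_1)\sigma(V_2)$ we obtain
$$\Delta^-_{N(r)}\le2\min_{s=\pm1}\|G(V_1)-sG(V_2)\|\le2\|g(V_1)-g(V_2)\|+2\min_{s=\pm1}\mathbb P\big(w(V_1)\le r,\,Z\ne s\big)^{1/2}.\tag{7.3}$$

*The first term of (7.3).* Let $R(x)=\int_0^1(\Psi(x,y)-\theta)_+dy$ and $\chi(z)=1-\sqrt{(1-z)_+}$. Fix $0<x<\frac12$ and put $a=(P(x)-\theta)_+$. The set $\{y:\Psi(x,y)>\theta\}$ has length $x\chi(a/x^2)$ to the left of $x$, where $\partial_x\Psi=-2(1-x)$. It has length $(1-x)\chi(a/(1-x)^2)$ to the right of $x$, where $\partial_x\Psi=2x$. Hence
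$$-R'(x)=2x(1-x)\Big[\chi\Big(\frac a{x^2}\Big)-\chi\Big(\frac a{(1-x)^2}\Big)\Big]\ge0 .$$

Now let $x\le r$. Then $\varepsilon\le a\le(1-x)^2-\frac49$. So $z=a/(1-x)^2$ satisfies $z\le\frac59$ and $a/x^2\ge4z$. We have $\chi(4z)-\chi(z)\ge z$. Indeed, for $z\le\frac14$ this follows from $\chi'\ge\frac12$, and otherwise the difference is $\sqrt{1-z}\ge\frac23$. Thus $-R'(x)\ge2x\varepsilon$.

Consequently $-R'\ge-\varepsilon g'\ge0$ a.e. on $(0,\frac12)$. Both $R$ and $g$ are symmetric about $\frac12$, so (2.1) gives
$$\|g(V_1)-g(V_2)\|\le\varepsilon^{-1}\Delta_\theta^+.\tag{7.4}$$

*The second term of (7.3).* Split $[0,r]$ into consecutive intervals $I_j$ of equal length $h\in[\frac\varepsilon8,\frac\varepsilon4]$. Let $\pi_j=\mathbb P(Z=-1\mid V_1\in I_j)$. Suppose $V_1\in I_j$ and $V_1'\in I_l$ with $|j-l|\le1$. Since $\Psi(x,y)=\frac12(P(x)+P(y))-|x-y|$, we have $\Psi(V_1,V_1')\ge\theta+\frac\varepsilon2$. If also $Z\ne Z'$, then $\Psi(V_2,V_2')\le\frac16<\theta$. Therefore
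$$\pi_j(1-\pi_l)\le\beta:=256\,\varepsilon^{-4}(\Delta_\theta^+)^2\qquad\text{for }|j-l|\le1 .$$
Here $\beta$ is small. The case $j=l$ shows that each $\pi_j$ is within $2\beta$ of $0$ or of $1$. The case $|j-l|=1$ shows that the same alternative holds for all $j$. So, given $V_1\le r$, the sign $Z$ equals a constant $s_0$ except with probability at most $2\beta$. The same holds given $V_1\ge1-r$, with a constant $s_1$.

Suppose $s_0\ne s_1$. The event $\{w(V_1)\le\frac r2\}$ has probability $r$. On it $V_2$ lies in one fixed half of $[0,1]$, up to an event of probability at most $2\beta$. The part of this half where $w\le\frac{3r}4$ has length $\frac{3r}4$. Hence $|g(V_1)-g(V_2)|\ge\frac5{16}r^2$ with probability at least $\frac r4-2\beta$. This contradicts (7.4), whose right side is small.

So $s_0=s_1$, and the second term of (7.3) is at most $2\sqrt{2\beta}$. This proves (7.2).

**The upper bound.** Let $d=\sqrt{2(\log n)/n}$. Choose $\frac13-d=r_0>\dots>r_{L-1}=\frac15$ with steps at most $\frac1n$ and $L\le n$. Put
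$$t_l=N(r_l)\ \ (l<L),\qquad t_L=\tfrac13,\qquad\theta_l=P(r_{l-1})-\tfrac1n .$$
For $1\le l<L$, (3.2) gives $\theta_l-t_l\ge3d^2-\frac2n\ge2d^2$. Also $\theta_L-t_L\ge2d^2$, because $P(\frac15)=\frac{26}{75}>\frac13$. Hence
$$(t_l/\theta_l)^{n/2-1}\le(1+6d^2)^{1-n/2}\le n^{-4}.$$
By (7.2) we may take $C_l=Cn^2$ in Theorem 2.3, so $\eta_n\le C/n$. Since $t_0\le\frac29e^{3d}$, we get
$$\mu_n^*-\mu_n\le3n\,(2/9)^n\exp\big(3\sqrt{2n\log n}\big).$$
The upper bound follows from (7.1) and $3\sqrt2<5$. ∎

### 7.2 Proof of Theorem 4.1 (Bernstein distances)

**Step 1: strict dominance of the diagonal.** We show that for some $\varepsilon>0$
$$P(x)+\Psi(x,y)\ge3\varepsilon\qquad\text{for all }x,y\in[0,1].\tag{7.5}$$
The left side is continuous in $(x,y)$ and linear in $\psi$. By (3.2) it is nonnegative for $\psi=|\cdot|$. Since $\nu\ne0$, it suffices to prove strict positivity for $\psi(x)=1-e^{-2z|x|}$ with $z>0$.

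By reflection assume $y\le x$. Put $s=2x-1$, $t=1-2y$, $w=z(1-s-t)$ and $S=(\sinh z)/z$. Then $1-m(x)=(1-e^{-z}\cosh zs)/z$ and $1-\bar m=(1-e^{-z}S)/z$. Hence
$$H:=ze^z\big(P(x)+\Psi(x,y)\big)=(z-2)e^z-2S+ze^w+3\cosh zs+\cosh zt .$$
For $z>\frac52$ this is positive, because $(z-2)e^z-2S\ge(z-2-1/z)e^z>0$.

For $z\le\frac52$ use
$$\cosh zs\ge1+\tfrac12z^2s^2,\qquad\cosh zt\ge\cosh z-zS(w+zs),\qquad e^w-Sw\ge S-S\log S\ge1-\tfrac12(S-1)^2 .$$
Minimizing the remaining quadratic in $s$ gives
$$H\ge\big[(z-2)e^z+z+3+\cosh z-2S\big]-\tfrac12z(S-1)^2-\tfrac16z^2S^2 .$$
The bracket is a power series with nonnegative coefficients, beginning with $\frac{z^2}6+\frac{z^3}6+\frac{13z^4}{120}+\frac{z^5}{40}$. Also $S\le1+z^2/4$, since $(S-1)/z^2$ is increasing and $\sinh\frac52<6.1$. Thus
$$H\ge\frac{z^3(16-z^3)}{96}+\frac{z^4(4-z)}{160}>0 .$$

**Step 2: reduction to a stability estimate.** Choose a partition $0=t_0<\dots<t_L=\max\Psi_-$ with mesh at most $\varepsilon$. Put $\theta_l=t_{l-1}+2\varepsilon>t_l$. If constants $C_l$ as in Theorem 2.3 exist, then $\eta_n$ decays exponentially, and the theorem follows. So fix $t=t_{l-1}$ and $\theta=\theta_l$. Constants may now depend on $\psi$, $t$ and $\theta$, but not on the pair.

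By (7.5), the set $J=\{P\ge t+3\varepsilon\}$ has the form $\{|x-\frac12|\ge r\}$ with $0\le r<\frac12$. Define
$$\delta^2=\mathbb E\big[(V_1-V_2)^2;\ V_1\in J\text{ or }V_2\in J\big].$$
Let $\delta_*$ be the smaller of the values of $\delta$ for $(V_1,V_2)$ and $(V_1,1-V_2)$.

The kernel $(-\Psi-t)_+$ vanishes outside $J\times J$ by (7.5). It is Lipschitz, because it vanishes near the diagonal and $\Psi$ is $C^1$ off the diagonal. Hence $\Delta_t^-\le C\delta_*$. For $k=(\Psi-\theta)_+^2$ we have $\Delta(k)\le C\Delta_\theta^+$. It remains to prove
$$\delta_*\le C\Delta(k).\tag{7.6}$$

**Step 3: test functions.** For $g\in C^1[0,1]$ vanishing outside $J$, let $Kg(x)=\int_0^1k(x,y)g(y)\,dy$. The derivative
$$\partial_xk(x,y)=2(\Psi(x,y)-\theta)_+\big(m'(x)-\operatorname{sgn}(x-y)f'(|x-y|)\big)$$
is continuous in $x$ as an element of $L^1(dy)$, because $f'$ is integrable on $(0,1)$. So $Kg\in C^1[0,1]$.

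Let $x\in J$. Choose an open interval $I\subset J$ with endpoint $x$ on which $\Psi(x,\cdot)>\theta$. Since $f'$ is positive and strictly decreasing, $\partial_xk(x,\cdot)$ has at most one zero in $I$. Thus $(Kg)'(x)\ne0$ for some $g$.

Let $\tilde x\ne x$. If $k(x,\cdot)=k(\tilde x,\cdot)$ on $I$, then $f(|x-y|)-f(|\tilde x-y|)$ is constant on $I$. Differentiation gives $|x-y|=|\tilde x-y|$ on $I\setminus\{\tilde x\}$, which is impossible. Thus $Kg(x)\ne Kg(\tilde x)$ for some $g$.

The difference quotient of each $Kg$ extends continuously to $[0,1]^2$. By compactness there are finitely many $g_j$ with
$$|x-\tilde x|\le C\sum_j|Kg_j(x)-Kg_j(\tilde x)|\qquad\text{for }x\in J,\ \tilde x\in[0,1].\tag{7.7}$$

**Step 4: proof of (7.6).** For $g=g_j$ write
$$Kg(x_1)-Kg(x_2)=\mathbb E\big[(k(x_1,V_1')-k(x_2,V_2'))g(V_1')\big]+\mathbb E\big[k(x_2,V_2')(g(V_1')-g(V_2'))\big].$$
Evaluated at $(x_1,x_2)=(V_1,V_2)$, the first term has norm at most $C\Delta(k)$.

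In the second term replace $k$ by a polynomial $\tilde k$ with $\sup|k-\tilde k|\le\beta$. The error is at most $C\beta\delta$. Put $h=\tilde k(x_2,\cdot)$. Since $V_1'$ and $V_2'$ have the same law, $\mathbb E\int_{V_2'}^{V_1'}hg'=0$. Therefore
$$\big|\mathbb E[h(V_2')(g(V_1')-g(V_2'))]\big|=\Big|\mathbb E\int_{V_2'}^{V_1'}\big(h(V_2')-h(y)\big)g'(y)\,dy\Big|\le C_\beta\delta^2,$$
uniformly in $x_2$. Here we used that the integral vanishes if both endpoints lie in the interval $[0,1]\setminus J$.

Now (7.7) gives $\delta\le C\Delta(k)+C\beta\delta+C_\beta\delta^2$, with $C$ independent of $\beta$. The same holds for the pair $(V_1,1-V_2)$. Fixing a small $\beta$, we find $\delta_0>0$ such that (7.6) holds whenever $\delta_*\le\delta_0$.

Since $J$ is closed, $\delta_*$ is upper semicontinuous under weak convergence. Hence the laws of pairs with $\delta_*\ge\delta_0$ form a compact set. On this set $\Delta(k)$ is continuous, and it is positive by Theorem 2.1. So it is bounded away from zero there. As $\delta_*\le1$, (7.6) holds for all pairs. ∎

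### 7.3 Proof of Theorem 4.2 (Convex powers)

Let $p=p_{1/3}$ and $q=q_{1/3}$. We will show
$$p(y)-q(0)=\Psi(\tfrac13,y)+\Psi(\tfrac13,1)<0\qquad\text{for }0\le y\le\tfrac12.\tag{7.8}$$
This suffices. Indeed, $p+q=\psi(\frac23-y)-\psi(\frac13-y)$ is positive for $y<\frac12$ and zero at $\frac12$, and $q'(\frac12)=-\psi'(\frac16)<0$. Hence $-p<\max q$ everywhere. With (7.8) we get $\max|p|<\max q$. So $\gamma_n(\frac13)>0$ for large odd $n$, and Theorem 2.4 applies.

For $|x|\le1$ we have $|x|^\alpha=\alpha(\alpha-1)\int_0^1\tau^{\alpha-2}(|x|-\tau)_+\,d\tau$. The expression in (7.8) is linear in $\psi$. For the function $(|x|-\tau)_+$ it becomes
$$T(\tau,y)=2m_\tau(\tfrac13)+m_\tau(1)+m_\tau(y)-\tfrac23(1-\tau)^3-(\tfrac23-\tau)_+-(|y-\tfrac13|-\tau)_+,$$
where $m_\tau(y)=\frac12(y-\tau)_+^2+\frac12(1-y-\tau)_+^2$. Let $I(\tau)=\int_0^\tau T(s,y)\,ds$. Integration by parts gives
$$\int_0^1\tau^{\alpha-2}T(\tau,y)\,d\tau=I(1)+(2-\alpha)\int_0^1\tau^{\alpha-3}I(\tau)\,d\tau .$$
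It remains to show $I<0$ on $(0,\frac12]$ and $I\le0$ on $[\frac12,1]$.

On $[0,\frac12]$ the slope of $m_\tau$ lies in $[\tau-1,0]$. So $T(\tau,\cdot)$ is maximal at $y=(\frac13-\tau)_+$, with the value
$$T^*(\tau)=\begin{cases}-\frac1{18}+\frac12\tau^2+\frac23\tau^3+\frac12(\frac13-2\tau)_+^2,&0\le\tau\le\frac13,\\[2pt] \frac19-\frac13\tau+\frac23\tau^3,&\frac13\le\tau\le\frac23,\\[2pt] (1-\tau)^2-\frac23(1-\tau)^3,&\frac23\le\tau\le1.\end{cases}$$

On $[0,\frac13]$ the function $T^*$ is convex, vanishes at $0$ and has integral $-\frac7{972}$. Hence $I<0$ on $(0,\frac13]$. On $[\frac13,\frac12]$ convexity gives $T^*\le\frac1{36}$, so there $I\le-\frac7{972}+\frac1{216}<0$.

Finally, $I(1)$ is the expression in (7.8) for the function $x^2/2$. For this function $\Psi(x,y)=(x-\frac12)(y-\frac12)$, so $I(1)=-y/6$. For $s\ge\frac12$ we have $T(s,0)=T^*(s)\ge0$, and thus $T(s,y)\ge-y(1-s)$. Therefore $I(\tau)\le-y/6+y/8\le0$ for $\tau\ge\frac12$. ∎

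### 7.4 Proof of Theorem 4.4 (Calibration for every $n$)

Let $k(x,y)=e^{-\lambda|x-y|}$. Then $\Psi(x,y)=k(x,y)-\bar k(x)-\bar k(y)+\int_0^1\bar k$ and $0\le\bar k\le2/\lambda$. In particular $\Psi\ge k-4/\lambda$. For a pair write $k_i=k(V_i,V_i')$ and $\Psi_i=\Psi(V_i,V_i')$. Let $B$ be the event that $|V_i-V_i'|\le1/\lambda$ for $i=1$ or $i=2$.

We first show by a standard path argument that, with an absolute constant $C_0$,
$$\Delta(k)\le C_0\|(k_1-k_2)\mathbb 1_B\|.\tag{7.9}$$
For $u,v\in[0,1]^2$ let $\xi(u,v)=\big(1-k(u_2,v_2)/k(u_1,v_1)\big)_+$. If $w_1$ lies between $u_1$ and $v_1$, then the triangle inequality gives $1-\xi(u,v)\ge(1-\xi(u,w))(1-\xi(w,v))$. Hence $\xi(u,v)\le\xi(u,w)+\xi(w,v)$.

Fix a conditional law $\kappa_x$ of the pair given $V_1=x$. Set
$$F(r)=\int_0^{1-r}\iint\xi(u,v)^2\,\kappa_x(du)\,\kappa_{x+r}(dv)\,dx$$
for $0\le r\le1$, and $F(r)=0$ for $r>1$. Insert independent points with the laws $\kappa_{x+ir/j}$, $0<i<j$. The Cauchy–Schwarz inequality then gives $F(r)\le j^2F(r/j)$ for every $j\in\mathbb N$. Using this on $[(j-1)/\lambda,j/\lambda]$ yields
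$$\mathbb E(k_1-k_2)_+^2=2\int_0^\infty e^{-2\lambda r}F(r)\,dr\le2\sum_{j\ge1}j^3e^{-2(j-1)}\int_0^{1/\lambda}F\le C_0^2\,\mathbb E\big[(k_1-k_2)_+^2;B\big],$$
where $C_0^2=\sum_jj^3e^{4-2j}$. Exchanging the two coordinates and adding proves (7.9).

Let $\lambda$ be large. On $B$ the larger of $\Psi_1,\Psi_2$ is at least $e^{-1}-4/\lambda\ge\frac13+4/\lambda$, and the smaller is at least $-4/\lambda$. Thus on $B$
$$|\Psi_1-\Psi_2|\le2\big|(\Psi_1-\tfrac16)_+-(\Psi_2-\tfrac16)_+\big| .$$
Also $\mathbb P(B\mid V_1,V_2)\le4/\lambda$. So (2.1) gives $\|(\bar k(V_1)-\bar k(V_2))\mathbb 1_B\|\le2\lambda^{-1/2}\Delta(k)$, and likewise for the primed variables. Hence (7.9) implies
$$\Delta(k)\le C_0\big(2\Delta^+_{1/6}+4\lambda^{-1/2}\Delta(k)\big).$$
For large $\lambda$ we conclude that $\Delta_0^-\le\Delta(\Psi)\le3\Delta(k)\le12C_0\Delta_{1/6}^+$.

Apply Theorem 2.3 with $L=1$, $t_0=0$, $t_1=4/\lambda$ and $\theta_1=\frac16$. Then $\eta_n=12C_0(24/\lambda)^{n/2-1}$. For large $\lambda$ the condition $12n\eta_n^2<1$ holds for all $n\ge3$ simultaneously. Even $n$ are covered by Corollary 2.2. ∎

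## References

[1] J. Ansari. Copulas farthest from independence in quadratic Wasserstein distance. arXiv:2609.23940.

[2] C. Bernard, J. Chen, L. Rüschendorf and S. Vanduffel. Coskewness under dependence uncertainty. arXiv:2303.17266.

[3] B. Böttcher. Copula versions of distance multivariance and dHSIC via the distributional transform – a general approach to construct invariant dependence measures. arXiv:1912.01388.

[4] B. Böttcher. Dependence and dependence structures: estimation and visualization using the unifying concept of distance multivariance. arXiv:1712.06532.

[5] B. Böttcher. Notes on the interpretation of dependence measures. arXiv:2004.07649.

[6] B. Böttcher, M. Keller-Ressel and R. L. Schilling. Distance multivariance: new dependence measures for random vectors. *Ann. Statist.* 47 (2019), 2757–2789.

[7] P. Deheuvels. An asymptotic decomposition for multivariate distribution-free tests of independence. *J. Multivariate Anal.* 11 (1981), 102–113.

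[8] D. Gvozdev and A. Kolesnikov. On pairwise independent and strongly correlated random variables. arXiv:2611.20365.

[9] H. Kober. On the arithmetic and geometric means and on Hölder's inequality. *Proc. Amer. Math. Soc.* 9 (1958), 452–459.

[10] D. Kokol Bukovšek, N. Stopar and W. Trutschnig. How far are $d$-dimensional copulas with uniform $(d-1)$-marginals from (total) independence? arXiv:2608.18286.

[11] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11 (2011), 417–487.

[12] R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions.* 2nd edition, De Gruyter, 2012.

[13] S. Schrott. Couplings farthest from the independent Gaussian. arXiv:2609.10467.
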